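\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\ws}{w^\star}
\newcommand{\cE}{\mathcal E}
\newcommand{\hD}{\widehat\Delta}
\DeclareMathOperator{\diag}{diag}

\title{A Single-Net Proof of Asymptotic Linearity\\ for Adversarial Ramp Fitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ramp loss is neither smooth nor convex, but it is exactly affine away from two kinks. We use this to give a short, self-contained proof of the main theorem of Wang, Wang and Chen on norm-constrained adversarial ramp fitting in a Gaussian model. The theorem gives the linear representation, limiting covariance and expected excess risk of approximate global empirical minimizers. One Chernoff bound on one net controls the linearization error over the whole sphere. A deterministic comparison then yields a single inequality from which all the limits follow. The proof needs no chaining, peeling, Rademacher complexity, concentration theorem for suprema or uniform integrability. It also weakens the moment condition on the optimization error to a first-moment condition.
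\end{abstract}

\section{Introduction}
A small change in a classifier moves few observations across a kink of the ramp loss. We show that this fact gives an elementary proof of the asymptotic linear representation of Wang, Wang and Chen \cite[Theorem~2]{wang2026}, the result on which their efficiency comparisons rest.

The reason is a polynomial margin of safety. At distance $s$ from the optimum, the excess risk has order $s^2$, while the sample average of the linearization error has standard deviation $O(s^{5/4}n^{-1/2})$. Their ratio is at least of order $n^{1/8}$ at \emph{every} scale $s\ge n^{-1/2}$. This pays for a union bound over any net of polynomial size, so the estimator need not be localized first. The argument has three parts:
\begin{enumerate}
\item \textbf{Global population geometry.} One chain of inequalities gives uniqueness, quadratic growth and positive curvature, without a chart (Lemma~\ref{lem:population}).
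\item \textbf{One uniform estimate.} A single net controls the kink remainder at all scales (Lemma~\ref{lem:kink}).
\item \textbf{One inequality for all limits.} A pathwise bound on the error of the linear representation gives the limits in distribution and in expectation together (Theorem~\ref{thm:main}).
\end{enumerate}

\paragraph{Related Work.}
The proof in \cite[Section~4]{wang2026} has three stochastic stages. It obtains a root-$n$ rate from contraction, a Talagrand-type inequality \cite{bartlett2005} and peeling. It then controls a local remainder by dyadic chaining. Expectations require a further argument with uniform integrability and the event that the estimator leaves a chart. Lemma~\ref{lem:kink} replaces all three stages. The Gaussian derivatives and curvatures below are those of \cite{wang2026}, and our growth bound is a quantitative form of their uniqueness argument. We rederive everything we use.

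Given consistency and the population expansion, the distributional statement also follows from van der Vaart \cite[Theorem~5.23]{vaart1998}. Nishiyama \cite{nishiyama2010} and Kato \cite{kato2011} give general results on moment convergence. That route moves the maximal inequalities and peeling into the cited proofs. Convexity gives short arguments for other nonsmooth problems \cite{pollard1991,koo2008,brunel2025}, but the ramp objective is not convex.

Our tools are classical. Huber \cite{huber1967} and Pollard \cite{pollard1985} normalize remainders by a weight depending on the distance to the optimum. Pollard \cite{pollard1985} and Sherman \cite{sherman1993} compare the estimator first with the optimum and then with the minimizer of a quadratic; Spokoiny \cite{spokoiny2012} develops finite-sample quadratic comparisons. The use of an exponential inequality on one polynomial grid goes back to Bahadur \cite{bahadur1966}. Our contribution is to observe that, in this model, one grid gives the weighted bound globally and with failure probability $o(1/n)$, which suffices for the whole theorem.

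\section{Model and Population Geometry}
Fix integers $r,k\ge1$, a unit vector $u_\star\in\mathbb R^r$, and parameters $m,\sigma,B,\gamma>0$ and $\eps,\tau\ge0$ with
\begin{equation}\label{eq:lowrisk}
 B(m-\eps)>\gamma/2.
\end{equation}
An observation consists of a uniform sign $Y$ and $X=(Ymu_\star+\xi,\tau G)$, where $\xi\sim N(0,\sigma^2I_r)$, $G\sim N(0,I_k)$ and $Y$ are independent. Norms are Euclidean. A classifier $w=(a,b)\in\mathbb R^r\times\mathbb R^k$ incurs the loss
\[
 \ell_w=\phi_\gamma(Yw^\top X-\eps\norm w),\qquad
 \phi_\gamma(x)=\min\{1,\max\{0,1-x/\gamma\}\}.
\]
Write $P$ for expectation over one observation and $P_n$ for the average over $n$ iid observations. Set $R(w)=P\ell_w$, $R_n(w)=P_n\ell_w$ and $\cE(w)=R(w)-\min_{\norm{w'}\le B}R(w')$.

Complete $u_\star$ to an orthogonal matrix $(u_\star,Q)$ and use this basis throughout. Then $w=(\alpha,t,b)$ with $\alpha=u_\star^\top a$ and $t=Q^\top a$. The vector $YX$ becomes $S=(U,T,V)$, with independent blocks
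\[
 U\sim N(m,\sigma^2),\qquad T\sim N(0,\sigma^2I_{r-1}),\qquad V\sim N(0,\tau^2I_k).
\]
The blocks $t,T$ are empty if $r=1$. Put $\ws=(B,0,0)$ and $\Delta_w=w-\ws$. With $\varphi$ the standard normal density, define
\begin{gather*}
 A=\mathbf1\{\eps<U<\eps+\gamma/B\},\qquad p=\EE A,\qquad
 D=\varphi\Big(\frac{\eps+\gamma/B-m}\sigma\Big)-\varphi\Big(\frac{\eps-m}\sigma\Big),\\
 h_z=\frac{mp}{\gamma B},\qquad
 h_b=\frac{mp+(\tau^2-\sigma^2)D/\sigma}{\gamma B},\qquad
 H=\diag(h_zI_r,h_bI_k),
\end{gather*}
and write $\norm x_H^2=x^\top Hx$. Positive constants $c,C,K$ depend only on the fixed parameters, and $C$ may change between occurrences.

Replacing $(w,\gamma,B)$ by $(w/B,\gamma/B,1)$ preserves the loss and $A,p,D$, and multiplies $H$ by $B^2$. Lemma~\ref{lem:population} and Theorem~\ref{thm:main} are invariant under this change, so \emph{all proofs take $B=1$}. In that case $\norm{\Delta_w}^2\le2(1-\alpha)$ on the ball, with equality on the sphere.

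\begin{lemma}[Growth and Curvature]\label{lem:population}
The matrix $H$ is positive definite, $\cE(\ws)=0$, and for all $\norm w=B$,
\begin{equation}\label{eq:population}
 \cE(w)\ge c\norm{\Delta_w}^2,\qquad
 \big|\cE(w)-\tfrac12\norm{\Delta_w}_H^2\big|\le C\norm{\Delta_w}^4.
\end{equation}
\end{lemma}
\begin{proof}
Let $F(\nu,v)=\EE\phi_\gamma(\nu+\sqrt vN)$ with $N$ standard normal. Then $R(w)=F(\nu_w,v_w)$, where
\[
 \nu_w=m\alpha-\eps\norm w,\qquad v_w=\sigma^2(\alpha^2+\norm t^2)+\tau^2\norm b^2.
\]
For $v>0$ the function $F$ is smooth, and differentiating under the expectation gives
\[
 F_\nu=-\frac{\PP(0<\nu+\sqrt vN<\gamma)}\gamma<0,\qquad
 F_v=\frac{\varphi((\gamma-\nu)/\sqrt v)-\varphi(\nu/\sqrt v)}{2\gamma\sqrt v}.
\]
Thus $F_v\ge0$ when $\nu\ge\gamma/2$. Also $F(\gamma/2,v)=1/2$ for all $v\ge0$, because $\phi_\gamma(x)+\phi_\gamma(\gamma-x)=1$. In particular, \eqref{eq:lowrisk} gives $R(\ws)<1/2$.

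Let $\norm w\le1$. If $\nu_w\le\gamma/2$, then $R(w)-R(\ws)\ge1/2-R(\ws)>0$, while $\norm{\Delta_w}\le2$. Otherwise $0<\alpha\le1$, $\gamma/2<\nu_w\le\alpha(m-\eps)$ and $v_w\ge\alpha^2\sigma^2$. Lowering the variance and then raising the mean gives
\[
 R(w)\ge F(\nu_w,\alpha^2\sigma^2)\ge\EE\phi_\gamma\big(\alpha(U-\eps)\big)
 \ge R(\ws)+\frac{1-\alpha}\gamma\,\EE[A(U-\eps)].
\]
The last step holds because $\phi_\gamma(\alpha x)-\phi_\gamma(x)$ is nonnegative everywhere and equals $(1-\alpha)x/\gamma$ on $(0,\gamma)$. Since $\EE[A(U-\eps)]>0$, both cases give $R(w)-R(\ws)\ge c\norm{\Delta_w}^2$.

On the sphere, $\nu_w=m-\eps-m\norm{\Delta_w}^2/2$ and $v_w=\sigma^2+(\tau^2-\sigma^2)\norm b^2$. First-order expansion of $F$ at $(m-\eps,\sigma^2)$ yields
\[
 \cE(w)=\frac{mp}{2\gamma}\norm{\Delta_w}^2+\frac{(\tau^2-\sigma^2)D}{2\gamma\sigma}\norm b^2+O(\norm{\Delta_w}^4)
 =\tfrac12\norm{\Delta_w}_H^2+O(\norm{\Delta_w}^4)
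\]
near $\ws$. Boundedness extends this estimate to the whole sphere. Finally, $h_z>0$ by definition, and letting $b\to0$ with $t=0$ and $\alpha>0$ in \eqref{eq:population} gives $h_b\ge2c$.
\end{proof}

\section{Local Efficiency in Mean Square}
Let $\widehat w_n=(\widehat\alpha_n,\widehat t_n,\widehat b_n)$ be any measurable estimator with
\begin{equation}\label{eq:erm}
 \norm{\widehat w_n}=B,\qquad R_n(\widehat w_n)\le\inf_{\norm w=B}R_n(w)+\rho_n,
\end{equation}
where the tolerance $\rho_n\ge0$ may be random. Set
\[
 v_z=\frac{\sigma^2p}{\gamma^2h_z^2},\qquad v_b=\frac{\tau^2p}{\gamma^2h_b^2}.
\]

\begin{theorem}[Linear Representation and Expected Risk]\label{thm:main}
Assume \eqref{eq:lowrisk} and \eqref{eq:erm}. If $n\rho_n=o_p(1)$, then
\begin{equation}\label{eq:linear}
 \widehat t_n=\frac1{n\gamma h_z}\sum_iA_iT_i+o_p(n^{-1/2}),\qquad
 \widehat b_n=\frac1{n\gamma h_b}\sum_iA_iV_i+o_p(n^{-1/2}),
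\end{equation}
and $\sqrt n(\widehat t_n,\widehat b_n)\Rightarrow N(0,\diag(v_zI_{r-1},v_bI_k))$. If $\EE[n\rho_n]\to0$, then also
\begin{equation}\label{eq:expected}
 \begin{gathered}
 n\EE\norm{\widehat t_n}^2\to(r-1)v_z,\qquad n\EE\norm{\widehat b_n}^2\to kv_b,\\
 n\EE\cE(\widehat w_n)\to\tfrac12\{(r-1)h_zv_z+kh_bv_b\}.
 \end{gathered}
\end{equation}
\end{theorem}

This contains Theorem~2 of \cite{wang2026}, including the cases $\eps=0$, $\tau=0$ and $\tau>\sigma$. There, \eqref{eq:expected} is proved when $\EE(n\rho_n)^{1+\delta}\to0$ for some $\delta>0$, which implies our condition by Jensen's inequality. Both conditions hold for exact minimizers and for deterministic tolerances of order $o(1/n)$.

\section{Proof of Theorem \ref{thm:main}}
We first bound the kink remainder on the unit sphere. Two uses of \eqref{eq:erm} then give the pathwise inequality \eqref{eq:pathwise}, from which we read off the limits.

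\paragraph{Remainder on a Single Net.}
Define the score and the remainder by
\[
 \psi=-\gamma^{-1}A\,(0,T,V),\qquad g_w=\ell_w-\ell_{\ws}-\psi^\top\Delta_w.
\]
Independence of the blocks gives $P\psi=0$. Put $\eta=n^{-1/10}$.

\begin{lemma}[Global Kink Bound]\label{lem:kink}
For all large $n$ there is an event $\Omega_n$ with $\PP(\Omega_n^c)\le Cn^{-2}$ on which
\[
 |(P_n-P)g_w|\le2\eta\big(\norm{\Delta_w}^2+1/n\big)\qquad\text{for all }\norm w=1.
\]
\end{lemma}
\begin{proof}
On the sphere, $\ell_w=\phi_\gamma(U-\eps+\Delta_w^\top S)$. Hence $w\mapsto g_w$ vanishes at $\ws$ and is Lipschitz with constant $L=2\norm S/\gamma$. Let $\kappa$ be the distance from $U$ to $\{\eps,\eps+\gamma\}$, and put
\[
 J=1+\norm S/\kappa,\qquad K=1+\EE\big[L^2J^{1/2}e^L\big].
\]
The integrand is at most $C(1+\kappa^{-1/2})e^{C|U|}e^{C\norm{(T,V)}}$. The blocks are independent Gaussians and the two singularities of $\kappa^{-1/2}$ are integrable, so $K<\infty$.

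Fix $w$ and let $s=(\norm{\Delta_w}^2+1/n)^{1/2}\in[n^{-1/2},\sqrt5]$. We always have $|g_w|\le Ls$. If $sJ<1$, then $|\Delta_w^\top S|<\kappa$, so no kink is crossed and $\ell_w-\ell_{\ws}=-\gamma^{-1}A\Delta_w^\top S$. In that case $|g_w|=\gamma^{-1}(1-\alpha)A|U|\le Ls^2$. Therefore, almost surely,
\[
 |g_w|\le Ls\min\{1,sJ\}\le LJ^{1/4}s^{5/4}.
\]
For $|\lambda|s\le1$ we have $|\lambda g_w|\le L$, so the inequality $e^x\le1+x+x^2e^{|x|}$ gives
\[
 \EE e^{\lambda g_w}\le\exp\big(\lambda Pg_w+K\lambda^2s^{5/2}\big).
\]
The choices $\lambda=\pm\eta/(2K\sqrt s)$ are admissible, and Chernoff's bound yields
\begin{equation}\label{eq:chernoff}
 \PP\big(|(P_n-P)g_w|>\eta s^2\big)
 \le2\exp\Big(-\frac{n\eta^2s^{3/2}}{4K}\Big)
 \le2\exp\Big(-\frac{n^{1/20}}{4K}\Big).
\end{equation}

Choose an $n^{-4}$-net of the sphere with $O(n^{4(r+k)})$ points. Let $\Omega_n$ be the event that $P_nL+PL\le n^2$ and that
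\[
 f(w)=|(P_n-P)g_w|-\eta\big(\norm{\Delta_w}^2+1/n\big)
\]
is nonpositive on the net. Markov's inequality and a union bound with \eqref{eq:chernoff} give $\PP(\Omega_n^c)\le Cn^{-2}$. On $\Omega_n$ the function $f$ is $(n^2+4)$-Lipschitz. Thus $f\le(n^2+4)n^{-4}\le\eta/n$ on the whole sphere for large $n$.
\end{proof}

\paragraph{Two Comparisons.}
Losses lie in $[0,1]$, so we may replace $\rho_n$ by $\min\{\rho_n,1\}$. Write
\[
 \hD=\widehat w_n-\ws,\qquad z=-H^{-1}P_n\psi,\qquad
 \omega(x)=\norm x^4+\eta\big(\norm x^2+1/n\big).
\]
The first coordinate of $z$ is zero, and its other two blocks are the leading terms in \eqref{eq:linear}. By the definition of $g_w$,
\begin{equation}\label{eq:identity}
 R_n(w)-R_n(\ws)=\cE(w)-z^\top H\Delta_w+(P_n-P)g_w.
\end{equation}
Work on $\Omega_n$, with $n$ large enough that $2\eta\le c/2$.

First compare $\widehat w_n$ with $\ws$. By \eqref{eq:erm}, \eqref{eq:identity} and the two lemmas,
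\[
 c\norm\hD^2\le\rho_n+C\norm z\norm\hD+2\eta\big(\norm\hD^2+1/n\big).
\]
Solving this quadratic inequality gives $\norm\hD^2\le C(\rho_n+\norm z^2+\eta/n)$. Since $\rho_n,\eta\le1$, it follows that
\begin{equation}\label{eq:first}
 \omega(\hD)\le C\{\rho_n+\omega(z)\}.
\end{equation}

Next compare $\widehat w_n$ with $\widetilde w=(\ws+z)/\norm{\ws+z}$. Because $z\perp\ws$,
\[
 \norm{\Delta_{\widetilde w}-z}=\sqrt{1+\norm z^2}-1\le\min\{\norm z,\norm z^2\}.
\]
Hence $\norm{\Delta_{\widetilde w}-z}^2\le\omega(z)$ and $\omega(\Delta_{\widetilde w})\le16\,\omega(z)$. Completing the square in \eqref{eq:identity} and applying the two lemmas gives, for every unit $w$,
\[
 \big|R_n(w)-R_n(\ws)+\tfrac12\norm z_H^2-\tfrac12\norm{\Delta_w-z}_H^2\big|\le C\omega(\Delta_w).
\]
The inequality $R_n(\widehat w_n)\le R_n(\widetilde w)+\rho_n$ therefore implies
\begin{equation}\label{eq:second}
 \norm{\hD-z}_H^2\le C\{\rho_n+\omega(z)+\omega(\hD)\}.
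\end{equation}

On $\Omega_n$, combine \eqref{eq:first} and \eqref{eq:second}. Off $\Omega_n$, the bound $\norm\hD\le2$ gives $\norm{\hD-z}^2+\norm\hD^4\le25+\norm z^4$. In either case,
\begin{equation}\label{eq:pathwise}
 \norm{\hD-z}^2+\norm\hD^4\le C(\rho_n+\zeta_n),\qquad
 \zeta_n=\omega(z)+\mathbf1_{\Omega_n^c}.
\end{equation}

\paragraph{Distribution and Expectations.}
The vector $z$ is an average of $n$ centered iid vectors with finite fourth moment and covariance
\[
 \Sigma=H^{-1}\EE[\psi\psi^\top]H^{-1}=\diag(0,v_zI_{r-1},v_bI_k).
\]
Thus $\EE\norm z^2=O(n^{-1})$ and $\EE\norm z^4=O(n^{-2})$, so $\EE[n\zeta_n]=O(n^{-1/10})$.

If $n\rho_n=o_p(1)$, then \eqref{eq:pathwise} gives $\sqrt n(\hD-z)=o_p(1)$. This proves \eqref{eq:linear}, and the central limit theorem for $z$ gives the Gaussian limit.

If $\EE[n\rho_n]\to0$, taking expectations in \eqref{eq:pathwise} gives $n\EE\norm{\hD-z}^2\to0$ and $n\EE\norm\hD^4\to0$. For any fixed matrix $M$, we have $n\EE\norm{Mz}^2=\operatorname{tr}(M\Sigma M^\top)$. The triangle inequality in $L^2$ then gives
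\[
 n\EE\norm{M\hD}^2\to\operatorname{tr}(M\Sigma M^\top).
\]
The projections onto the $t$ and $b$ blocks give the first two limits in \eqref{eq:expected}. The choice $M=H^{1/2}$ and the expansion in \eqref{eq:population} give the third. \qed

\section{Discussion}
Inequality \eqref{eq:pathwise} is linear in the tolerance, which is why a first moment suffices. It also gives a rate: $n\EE\norm{\hD-z}^2\le C(\EE[n\rho_n]+n^{-1/10})$ for large $n$. Mere boundedness of $\EE[n\rho_n]$ would not give \eqref{eq:expected}. The counterexample closing Section~4 of \cite{wang2026} has $n\rho_n=o_p(1)$ and $\EE[n\rho_n]=1$.

We chose the exponents for convenience, and the threshold on $n$ is not meant for numerical use. The longer argument of \cite{wang2026} also produces an exponential tail bound for $n\cE(\widehat w_n)$ as an intermediate step. That bound is not part of their theorem, and we do not recover it. Their population result on tail deletion is separate and is not used here. Both proofs keep the dimension fixed.

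\subsection*{AI Use Statement}
This note, including its proofs, was written by Claude, an AI model developed by Anthropic. It relies on no numerical computation.

\end{document}
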